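# Which Error Densities Can Replace the Asymmetric Laplace in Bayesian Quantile Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sriram, Ramamoorthi and Ghosh (2013) showed that the posterior based on the asymmetric Laplace density (ALD) is consistent for a linear regression quantile, even when the errors are neither ALD nor identically distributed. We determine which other error densities a location or location-scale working model can use without losing this property. We allow any proper joint prior, parametric or nonparametric. We ask only that, near its $\tau^{th}$ quantile, the error density be bounded away from zero and have an integrable fourth power. In a location model, any prior mass on densities other than the ALD makes the posterior of the slopes inconsistent, at some true distribution with bounded errors and an exactly linear quantile. If the scale may depend on the covariates, the ALD family can be enlarged by at most one parameter, to a family of shifted log-Laplace densities. For bounded coefficient sets we give consistent priors on this larger family. For densities continuous at the quantile, and under an entropy condition on the scale function, we also show that the worst bias within Kullback-Leibler divergence $\kappa$ of the working model is at least $(B-o(1))\sqrt{2\kappa}$. When the Fisher information is finite, $B^2$ is the asymptotic variance that the working density saves over quantile regression. The constant is attained, for example, by the logistic location model.

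**Keywords:** Asymmetric Laplace density, Bayesian quantile regression, Misspecified models, Posterior inconsistency, Semiparametric priors

## 1 Introduction

Linear quantile regression (Koenker and Bassett 1978) describes the $\tau^{th}$ quantile of a response $Y_i$ by $\mu_\theta(X_i)=\alpha+X_i^T\beta$, where $\theta=(\alpha,\beta)$ and $0<\tau<1$. Write $\psi(z)=\tau-I_{(z\le0)}$ and $\rho_\tau(z)=z\psi(z)$. The usual Bayesian treatment, due to Yu and Moyeed (2001), proceeds as if the errors had the asymmetric Laplace density

$$g_{\sigma,0}(z)=\frac{\tau(1-\tau)}{\sigma}\exp\{-\rho_\tau(z)/\sigma\}. \tag{1}$$

Sriram, Ramamoorthi and Ghosh (2013), henceforth SRG, proved that the resulting posterior is consistent for a large class of independent, non-identically distributed errors. They also treated a prior on $\sigma$, and found by simulation that a Gaussian likelihood lacks this robustness.

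Many authors have replaced (1) by a richer error model. Examples are the mixtures of Kottas and Krnjajić (2009) and Reich et al. (2010), and the parametric families of Bernardi et al. (2018), Han et al. (2026) and Rawat et al. (2026). Several of these models contain the ALD, and one might hope that a model which contains the ALD, or which can learn any error density, inherits the guarantee of SRG. We show that it does not, and we identify the error densities for which the guarantee can survive.

Consider the working model

$$f_\omega(y\mid x)=\frac1{s(x)}\,g\!\left(\frac{y-\mu_\theta(x)}{s(x)}\right),\qquad \omega=(\theta,s,g), \tag{2}$$

where $s$ is a positive scale function and $g$ is a density whose $\tau^{th}$ quantile is zero. A proper prior $\Pi$ on $\omega$ gives the posterior

$$\Pi_n(A)=\frac{\int_A\prod_{i=1}^nf_\omega(Y_i\mid X_i)\,d\Pi(\omega)}{\int\prod_{i=1}^nf_\omega(Y_i\mid X_i)\,d\Pi(\omega)}.$$

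Subject to a mild condition on $g$ near zero, our answer is as follows. If $s\equiv1$, consistency over the class of SRG forces $g$ to be of the form (1) with prior probability one. If $s$ is allowed to vary, it forces $g$ to be of the form

$$g_{\sigma,\xi}(z)=\frac{\tau(1-\tau)}{\sigma+\xi z}\exp\left\{-\rho_\tau\!\left(\int_0^z\frac{dt}{\sigma+\xi t}\right)\right\}I_{(\sigma+\xi z>0)},\qquad \sigma>0,\ \xi\in\mathbb R. \tag{3}$$

For $\xi\ne0$ these are shifted, and possibly reflected, log-Laplace densities (Kozubowski and Podgórski 2003). When the coefficients range over a bounded set, every one of them occurs in a consistent model.

To construct a counterexample, we perturb one member of the working model in a way that depends on $x$ and moves the quantile to a nearby linear function. Unless $g$ is exceptional, this can be done so that the residuals from the old function look more nearly independent of the covariates than the residuals from the true quantile. Model (2) then prefers the old function. We make this precise with tests of independence that are valid for every $g$. As a result, the prior on $g$ needs no entropy condition and no Kullback-Leibler support condition.

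The closest earlier result is that of Komunjer (2005). She showed that a given quasi-likelihood estimates conditional quantiles consistently exactly when it belongs to the tick-exponential family, in analogy with the theorem of Gourieroux et al. (1984) for means. That characterization does not settle what happens when the error density is learned from the data, since the fitted density then changes with the true distribution. For particular families, Han et al. (2026, Proposition 3) and Rawat et al. (2026, Proposition 3) show that the population criterion can misplace the intercept. Both propositions concern i.i.d. errors. Rawat et al. show that the slopes are then preserved, and remark that this may fail when the error scale depends on the covariates. Our theorems apply to arbitrary priors and concern the posterior itself. They complement the positive results for the ALD, whose rate has been sharpened by Sriram and Ramamoorthi (2018).

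Some of our tools are classical. Controlling a posterior by exponential tests goes back to Schwartz (1965), and averaging over the prior to obtain a statement at almost every parameter goes back to Doob (1949). A local bias governed by a difference of asymptotic variances is familiar for regular estimators (Hausman 1978; Andrews et al. 2020). Here it appears as a lower bound for posteriors that need not have any asymptotic expansion. Our positive result rests on the fact that (3), suitably parametrized, is tick-exponential.

Section 2 states the assumptions and results, and section 3 applies them. The negative results are proved in section 4 and the positive ones in section 5. Section 6 concludes.

## 2 Assumptions and Main Results

The covariates take values in a compact set $\mathcal X\subset\mathbb R^p$, $p\ge1$, that is not contained in a hyperplane. The parameter space is the separable metric space $\Omega=\Theta\times\mathcal S\times\mathcal G$. Here $\Theta\subseteq\mathbb R^{1+p}$ is open, $\mathcal S$ is the set of positive continuous functions on $\mathcal X$ with the uniform metric, and $\mathcal G$ is the set of densities with $\int_{-\infty}^0g=\tau$, with the $L_1$ metric. We use a jointly measurable version of (2).

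The prior $\Pi$ is any Borel probability on $\Omega$. In the *location case* $s\equiv1$ with prior probability one, and an unknown constant scale is regarded as part of $g$. In the *location-scale case* there is no such restriction. The *exceptional family* is

$$\mathcal E=\begin{cases}\{g_{\sigma,0}:\sigma>0\}&\text{in the location case},\\ \{g_{\sigma,\xi}:\sigma>0,\ \xi\in\mathbb R\}&\text{in the location-scale case}.\end{cases}$$

The first three assumptions describe the true distributions. They correspond to assumptions 2 to 4 of SRG. We take the responses to have densities, and use an eigenvalue condition on the design that is implied by theirs.

**Assumption 1:** The $X_i\in\mathcal X$ are non-random, and the smallest eigenvalue of $n^{-1}\sum_{i\le n}(1,X_i^T)^T(1,X_i^T)$ has a positive limit inferior.

**Assumption 2:** The $Y_i$ are independent and have densities. For some $\theta_0\in\Theta$, the errors $Z_i=Y_i-\mu_{\theta_0}(X_i)$ satisfy $P(Z_i\le0)=\tau$. There are $C,\Delta_0>0$ such that $P(0<Z_i<\Delta)$ and $P(-\Delta<Z_i<0)$ are at least $C\Delta$, for all $i$ and all $0<\Delta\le\Delta_0$.

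**Assumption 3:** $\limsup_n n^{-1}\sum_{i\le n}E|Z_i|<\infty$ and $\sum_iEZ_i^2/i^2<\infty$.

We call $\Pi$ *universally consistent* if, whenever assumptions 1 to 3 hold, the posterior is almost surely well defined and $\Pi_n(|\theta-\theta_0|<\Delta)\to1$ almost surely for every $\Delta>0$.

Our only condition on the working densities is local. A density $g\in\mathcal G$ is *regular* if, on some neighborhood of zero, $g$ is bounded away from zero and $g^4$ is integrable. Jumps and logarithmic poles are allowed, and nothing is assumed away from zero. Let $\Omega_k$ be the closed set on which $g\ge1/k$ a.e. on $[-1/k,1/k]$. We call $\omega^*=(\theta^*,s^*,g^*)$ a *regular support point* if $g^*$ is regular and, for some $k$, every neighborhood of $\omega^*$ meets $\Omega_k$ in a set of positive prior probability. By separability, $\Pi$-almost every $\omega$ with a regular $g$ is a regular support point.

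The counterexamples do not need a special design. Let $\nu$ be any probability on $\mathcal X$ with a nonsingular covariance matrix $\Sigma$. Write $F_\omega$ for the law $\nu(dx)f_\omega(y\mid x)\,dy$, and $\mathrm{KL}(P,F)=E_P\log(dP/dF)$. A law $P=\nu(dx)p(y\mid x)\,dy$ is *admissible with coefficient* $\theta_0\in\Theta$ if, for every $x$, the conditional density of $Y-\mu_{\theta_0}(x)$

- gives probability $\tau$ to $(-\infty,0]$,
- vanishes outside a fixed bounded interval, and
- is bounded below by a fixed positive constant on a fixed neighborhood of zero.

If $(X_i,Y_i)$ are i.i.d. from such a law, assumptions 1 to 3 hold conditionally on almost every covariate sequence. So does the design condition of SRG, if $\nu$ charges every open orthant. By Fubini's theorem, the almost sure statements below hold for almost every such sequence, regarded as a non-random design.

For general $\nu$ we need to limit the oscillation of the scale function. Let

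$$\mathrm{dist}_\nu(s,s')=\int\left|\frac s{1+s}-\frac{s'}{1+s'}\right|d\nu .$$

**Assumption 4:** There is $c_0>0$ with the following property. For every $\delta>0$ and all large $n$, there is a Borel set $\mathcal S_n$ with $\Pi(s\notin\mathcal S_n)\le e^{-c_0n}$, such that $\{\lambda s:\lambda>0,\ s\in\mathcal S_n\}$ is covered by at most $e^{\delta n}$ balls of $\mathrm{dist}_\nu$-radius $\delta$.

This is automatic in the location case. It also holds for every prior when $\nu$ has finite support, because $\mathcal S$ is then totally bounded. Section 3.2 verifies it for linear, log-linear and Gaussian process scales with arbitrary $\nu$.

Given $\omega^*$, we measure coefficients in the norm $\|\theta\|_*=\{\int(\mu_\theta/s^*)^2d\nu\}^{1/2}$.

**Theorem 1.** *Let assumption 4 hold, and let $\omega^*$ be a regular support point with $g^*\notin\mathcal E$. For every $\kappa>0$ there exist an admissible law $P$ with coefficient $\theta_0$, a point $\omega$ in the support of $\Pi$ with $\mathrm{KL}(P,F_\omega)\le\kappa$, and constants $r,\delta>0$, such that almost surely under $P$ the posterior is well defined and*

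$$\Pi_n\left(\|\theta-\theta_0\|_*\le r\right)\le e^{-\delta n}\quad\text{for all large }n. \tag{4}$$

*In the location case, the event in (4) can be replaced by the larger event $\{(\beta-\beta_0)^T\Sigma(\beta-\beta_0)\le r^2\}$.*

The next theorem says how large $r$ can be. Write $\|\cdot\|_g$ for the norm of $L_2(g)$. Let $\mathcal V$ be the space of scores of $g$. It consists of the $\ell\in L_2(g)$ that satisfy $\ell g=-\{(c_1+c_2z)g\}'$, in the sense of distributions, for some constants $c_1,c_2$. In the location case we require $c_2=0$. This space has dimension at most two. For $g$ continuous and positive at zero, put

$$B(g)=\frac1{g(0)}\min_{\ell\in\mathcal V}\|\psi-\ell\|_g .$$

When the Fisher information is finite (see section 3.3),

$$B(g)^2=\frac{\tau(1-\tau)}{g(0)^2}-\frac1{I(g)}. \tag{5}$$

Here $I(g)$ is the information for location, with the scale treated as a nuisance parameter in the location-scale case. The two terms in (5) are the asymptotic variances of the sample quantile and of an efficient estimator of the quantile under $g$.

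**Theorem 2.**

*(a) In the setting of theorem 1, suppose that $g^*$ is continuous at zero. Then $B(g^*)>0$. For every $0<B'<B(g^*)$ and all sufficiently small $\kappa$, the conclusion of theorem 1 holds with $r=B'\sqrt{2\kappa}$.*

*(b) Consider the location case with $g>0$ fixed, and a prior on $\theta$ with support $\Theta=\mathbb R^{1+p}$. Suppose that $\ell=-g'/g$ is bounded and has a bounded, continuous, positive derivative. Let $B'>B(g)$ and let $\kappa$ be sufficiently small. Then every admissible $P$ with $\mathrm{KL}(P,F_\omega)\le\kappa$ for some $\omega$ in the support of $\Pi$ satisfies*

$$\Pi_n\left(\|\theta-\theta_0\|_*\le B'\sqrt{2\kappa}\right)\to1\quad a.s.\ [P].$$

Part (b) applies to the logistic density, so the constant in part (a) cannot be improved in general. We next show that the exceptional families do occur.

**Theorem 3.** *Suppose that the prior on $\theta$ charges every nonempty open subset of $\Theta$. Then $\Pi$ is universally consistent in each of the following cases.*

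*(a) $s\equiv1$ and $g=g_{\sigma,0}$, where $\sigma$ is independent of $\theta$ and has any prior on $(0,\infty)$.*

*(b) $\Theta$ is bounded, $g=g_{1,\xi}$ and $s=w+\xi\mu_\theta$. The pair $(w,\xi)$ is independent of $\theta$ and takes values in a compact set $\mathcal K\subset C(\mathcal X)\times\mathbb R$. The function $w(x)+\xi\mu_\theta(x)$ is bounded below by a positive constant on $\mathcal K\times\Theta\times\mathcal X$, and zero lies in the support of $\xi$.*

Part (a) is essentially the result outlined in section 6 of SRG, and we include a short proof for completeness. Together the theorems give the following characterization, which does not require assumption 4.

**Corollary 1.**

*(a) Every universally consistent prior satisfies $\Pi(g\text{ is regular and }g\notin\mathcal E)=0$.*

*(b) In the location case, let $\theta$ and $g$ be independent, let $\theta$ have full support in $\Theta$, and let $g$ be almost surely regular. Then $\Pi$ is universally consistent if and only if $g$ is almost surely an ALD of the form (1).*

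*(c) In the location-scale case with $\Theta$ bounded, a regular density receives positive probability from some universally consistent prior if and only if it has the form (3).*

## 3 Applications

To apply theorem 1, it is enough to check assumption 4 and to check that the prior charges regular densities outside $\mathcal E$.

### 3.1 Location Models

The skew exponential power densities of Bernardi et al. (2018) and the power-asymmetric densities of Rawat et al. (2026) are continuous and positive at zero. The density of Han et al. (2026) has a logarithmic pole there. All of them are regular. Any proper prior that does not reduce these families to the ALD is therefore inconsistent for the slopes at some admissible law, for every $\nu$ considered above. In particular, a correction of the intercept alone cannot restore universal consistency.

The same holds for scale mixtures $g=\int g_{\sigma,0}\,Q(d\sigma)$, one of the models of Kottas and Krnjajić (2009). Let $Q$ be a Dirichlet process whose base measure is nondegenerate and integrates $1/\sigma$. Almost surely $g$ is bounded, positive and unimodal, hence regular. It is not an ALD, by the uniqueness of Laplace transforms.

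Model averaging does not help either. Theorem 1 applies to a prior that gives probability $1-\eta$ to the ALD and probability $\eta$ to any of these models, however small $\eta>0$ is.

### 3.2 Location-Scale Models

Suppose first that $s$, or $\log s$, lies in a fixed finite-dimensional space of functions. Every sequence $v_j$ in such a space has a subsequence that converges pointwise in $[-\infty,\infty]$. This is clear for bounded sequences. Otherwise, pass to a subsequence with $\|v_j\|\to\infty$ and $v_j/\|v_j\|\to v\ne0$. It tends to $\pm\infty$ wherever $v\ne0$. On the zero set of $v$ the space has smaller dimension, and we use induction. By dominated convergence the functions $\lambda s$ form a totally bounded family, so assumption 4 holds for every prior.

Suppose next that $\log s$ is a centered Gaussian element of $C(\mathcal X)$. Let $H_1$ be the unit ball of its reproducing kernel Hilbert space, and let $q(t)=\Pi(\|\log s\|_\infty<t)>0$. We use two standard facts from the proof of Theorem 2.1 of van der Vaart and van Zanten (2008), with $\Phi$ the standard normal distribution function:

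- $\log s$ lies within uniform distance $t$ of $MH_1$ with probability at least $\Phi(\Phi^{-1}(q(t))+M)$;
- a $2t$-separated subset of $MH_1$ has at most $e^{M^2/2}/q(t)$ elements.

Let $\mathcal S_n$ consist of the $s$ with $\log s$ within $\delta$ of $\sqrt nH_1$. The first fact gives $\Pi(s\notin\mathcal S_n)\le e^{-n/4}$ for large $n$. The second, applied after multiplication by $\sqrt\delta$, gives a $2\delta$-net of $\sqrt nH_1$ with at most $e^{\delta n/2}/q(\delta^{3/2})$ elements. Since $\|\log s\|_\infty=O(\sqrt n)$ on $\mathcal S_n$, a grid of $O(\sqrt n)$ values of $\log\lambda$ suffices for $\mathrm{dist}_\nu$. Thus assumption 4 holds with $c_0=1/4$.

For $\xi\ne0$ the density (3) vanishes on a half-line. Hence, among regular densities that are positive everywhere, modeling the scale leaves the ALD as the only possibility. For instance, theorem 1 applies to a linear scale combined with normal mixture errors, the type of model used by Reich et al. (2010), whenever the mixture is finite or has variances bounded away from zero. Such a mixture is smooth and positive, and so is regular and outside (3).

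On the other hand, for $\xi>0$ the density $g_{1,\xi}$ has the Pareto upper tail $(1-\tau)(1+\xi z)^{-\tau/\xi}$. Taking $w$ affine in theorem 3(b) gives a universally consistent model with a linear scale and one heavy tail of unknown index. By corollary 1(a), a universally consistent prior cannot charge regular densities with two heavy tails.

### 3.3 The Gaussian Formulation

Let $g$ be absolutely continuous, with square integrable scores $\ell_1=-g'/g$ and, in the location-scale case, $\ell_2=-1-zg'/g$. Integration gives $\int\psi\ell_1g=g(0)$ and $\int\psi\ell_2g=0$. Projecting $\psi$ on $\mathcal V$ yields (5), with

$$I(g)=\|\ell_1\|_g^2\qquad\text{or}\qquad I(g)=\|\ell_1\|_g^2-\frac{(\int\ell_1\ell_2g)^2}{\|\ell_2\|_g^2}$$

in the location and location-scale cases respectively.

Take $g(z)=\phi(z+z_\tau)$, where $\phi$ is the standard normal density and $z_\tau$ is its $\tau^{th}$ quantile. In the two cases we obtain

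$$B^2=\frac{\tau(1-\tau)}{\phi(z_\tau)^2}-1\qquad\text{and}\qquad B^2=\frac{\tau(1-\tau)}{\phi(z_\tau)^2}-1-\frac{z_\tau^2}2.$$

At $\tau=0.75$, the level used in the simulations of SRG, these give $B\approx0.93$ and $B\approx0.79$. By theorem 2(a), the corresponding bias is shared by every prior that satisfies assumption 4 and has this density at a regular support point.

## 4 Details of the Proof of the Main Results

Fix $\omega^*$, and write $g=g^*$ and $F=F_{\omega^*}$. On the space $\mathcal D$ of smooth functions with compact support, define

$$L_-\zeta=\int_{-\infty}^0\zeta g,\qquad L_+\zeta=\int_0^\infty\zeta g,\qquad L_1\zeta=\int\zeta'g,\qquad L_2\zeta=\int z\zeta'(z)g(z)\,dz.$$

In the location case, $L_2$ is omitted from all linear combinations and all conditions below. The first lemma shows where the exceptional families come from.

**Lemma 1.**

*(a) Suppose that $c_1L_1\zeta+c_2L_2\zeta=\int\zeta\ell g$ for all $\zeta\in\mathcal D$, where $\ell g$ is integrable. Then $\int\ell g=0$, and $(c_1+c_2z)g(z)=-\int_{-\infty}^z\ell g$ for almost every $z$.*

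*(b) There is $\zeta\in\mathcal D$ with $L_1\zeta=-1$ and $L_2\zeta=0$.*

*(c) If $g\notin\mathcal E$, this $\zeta$ can be chosen so that also $L_-\zeta=L_+\zeta=0$.*

*Proof.* (a) The function $h=(c_1+c_2z)g$ has distributional derivative $-\ell g$. It therefore has an absolutely continuous version with finite limits at $\pm\infty$. Both limits are zero, because $|h|/(1+|z|)$ is integrable.

For (b) and (c), recall that a linear functional which vanishes on the common kernel of finitely many others is a linear combination of them. If (b) fails, then (a) applies with $c_1=1$ and $\ell=0$. This gives $(1+c_2z)g=0$ a.e., which is impossible.

If (c) fails, then (a) applies with $c_1=1$ and with $\ell$ constant on each half-line. Since $\int\ell g=0$, we have $\ell=c\psi$ for a constant $c$. With $G$ the distribution function of $g$, we get

$$h(z)=(1+c_2z)g(z)=\begin{cases}c(1-\tau)G(z),&z\le0,\\ c\,\tau\{1-G(z)\},&z>0.\end{cases}$$

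As $h$ is nonnegative near zero and not identically zero, $c>0$. Hence $h\ge0$ everywhere, and $g$ vanishes where $1+c_2z<0$. Put $\sigma=1/c$ and $\xi=c_2/c$. On the interval where $\sigma+\xi z>0$,

$$h'=-\frac{\psi h}{\sigma+\xi z},\qquad h(0)=\frac{\tau(1-\tau)}\sigma .$$

Solving this equation gives $g=g_{\sigma,\xi}$. In the location case $c_2=0$, so $\xi=0$. Thus $g\in\mathcal E$. □

**Lemma 2.** *Let $g\notin\mathcal E$ be continuous and positive at zero. Then $B(g)>0$. For every $0<B''<B(g)$ there is $\zeta_0\in\mathcal D$ with*

$$\int\zeta_0g=L_1\zeta_0=L_2\zeta_0=0,\qquad L_-\zeta_0=-g(0),\qquad\|\zeta_0\|_g<1/B''.$$

*Proof.* If $B(g)=0$, then $\psi\in\mathcal V$. Lemma 1(a) with $\ell=\psi$ gives $c_1g(0)=\tau(1-\tau)$, so $c_1\ne0$. Then $L_1$ is a linear combination of $L_-,L_+,L_2$, contrary to lemma 1(c).

Let $N\subset\mathcal D$ be the common kernel of $L_-+L_+$, $L_1$ and $L_2$. By the fact about linear functionals used above, the orthogonal complement of $N$ in $L_2(g)$ is spanned by $\mathcal V$ and the constants. Both $\psi$ and, by lemma 1(a), the elements of $\mathcal V$ have mean zero. So the projection $\psi^\perp$ of $\psi$ on the closure of $N$ has norm $g(0)B(g)$.

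The function $\psi^\perp/\{g(0)B(g)^2\}$ has norm $1/B(g)$, and its inner product with $\psi$ is $g(0)$. Approximate it by an element of $N$, and rescale that element to restore the inner product. Finally, $\int\zeta_0\psi g=-L_-\zeta_0$ for $\zeta_0\in N$. □

We now construct the tests. Put

$$W=\frac{Y-\mu_{\theta^*}(X)}{s^*(X)},\qquad d_\theta=\frac{\mu_{\theta-\theta^*}}{s^*},\qquad W_\theta=W-d_\theta(X).$$

Under $F$, the variable $W$ has density $g$ and is independent of $X$. Since $1+p\ge2$, we can fix $v\in\mathbb R^{1+p}$ such that the bounded function $a=\mu_v/s^*$ satisfies

$$\int a\,d\nu=0,\qquad\int a^2d\nu=1.$$

Let $\chi(z)=z^2/(1+z^2)$ and $\bar\chi(l)=\int\chi(e^{-l}z)g(z)\,dz$. The derivative of $\bar\chi$ is continuous and negative. Fix $c_\chi\in(0,1/4]$ with $\bar\chi'\le-2c_\chi$ on $[-\log2,\log2]$. For $\zeta\in\mathcal D$, $\epsilon>0$ and a measurable $b:\mathcal X\to[1/2,2]$, define

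$$T^1_{\theta,b}=1+\epsilon\,a(X)\,\zeta\!\left(\frac{W_\theta}{b(X)}\right),\qquad T^2_{\theta,b}=1-c_\chi\left\{\log b(X)-\int\log b\,d\nu\right\}\chi\!\left(\frac{W_\theta}{b(X)}\right).$$

For small $\epsilon$, both take values in $[1/2,3/2]$. The first will handle scale functions that are nearly proportional to $s^*$, and the second will handle all others.

For $s\in\mathcal S$, choose $\lambda>0$ so that $1$ is a $\nu$-median of $\tilde b_s=\lambda s/s^*$. Let $b_s$ be $\tilde b_s$ truncated to $[1/2,2]$. We write $E_\omega$ for expectation under $F_\omega$.

**Lemma 3.** *Fix $C_0>0$ and $\zeta\in\mathcal D$ with $L_2\zeta=0$. There are $C_1,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Let $P$ be a law under which $X\sim\nu$ and $W$ has conditional density $\{1+u(x,z)\}g(z)$, where $|u|\le C_0\epsilon$. Put $K=\mathrm{KL}(P,F)$ and*

$$\Gamma(\theta)=-\epsilon\,L_1\zeta\int a\,d_\theta\,d\nu-\tfrac12E_F\{u(X,W)-\epsilon a(X)\zeta(W)\}^2 .$$

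*Let $\omega=(\theta,s,h)$, where $\|\theta-\theta^*\|_*\le2\epsilon$, $s\in\mathcal S$ (with $s\equiv1$ in the location case), and $h$ is any probability density. Then*

$$\max_{j=1,2}\left\{E_P\log T^j_{\theta,b_s}-\log E_\omega T^j_{\theta,b_s}\right\}\ge K+\Gamma(\theta)-C_1\epsilon^3. \tag{6}$$

*Proof.* All constants depend only on $\omega^*,\nu,\zeta$ and $C_0$. Write $b=b_s$, $\tilde b=\tilde b_s$, $d=d_\theta$, $l=\log b$ and $D^2=\int l^2d\nu$. We have $\sup|d|\le C\epsilon$. Zero is a median of $l$, and a median lies within one standard deviation of the mean. Together with Markov's inequality this gives

$$\mathrm{Var}_\nu(l)\ge D^2/2,\qquad\nu(b\ne\tilde b)\le D^2/(\log2)^2 .$$

*Expectations under $F_\omega$.* Here $W_\theta=\tilde b(X)V$, with $V$ independent of $X$. Since $E\{a(X)\zeta(V)\}=0$,

$$E_\omega T^1\le1+C\epsilon\,\nu(b\ne\tilde b)\le1+C\epsilon D^2. \tag{7}$$

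Both $l(x)$ and $E\chi\{V\tilde b(x)/b(x)\}$ are nondecreasing functions of $\tilde b(x)$. Their covariance under $\nu$ is therefore nonnegative, and

$$E_\omega T^2\le1. \tag{8}$$

*The first test under $P$.* Since $\zeta$ has compact support, uniformly in $z$,

$$\zeta\{(z-d)/b\}=\zeta(z)-d\,\zeta'(z)-l\,z\zeta'(z)+O(d^2+l^2). \tag{9}$$

Write $\tilde\zeta=\zeta\{W_\theta/b(X)\}$. Expanding the logarithm gives

$$E_P\log T^1=\epsilon E_F(a\tilde\zeta)+\epsilon E_F(ua\tilde\zeta)-\tfrac12\epsilon^2E_F(a\tilde\zeta)^2+O(\epsilon^3).$$

Insert (9) in the first term. The contribution of $\zeta(z)$ vanishes because $\int a\,d\nu=0$. The contribution of $l\,z\zeta'(z)$ vanishes because $L_2\zeta=0$ or, in the location case, because $l=0$. So the first term is $-\epsilon L_1\zeta\int ad\,d\nu+O(\epsilon^3+\epsilon D^2)$.

In the next two terms, replacing $\tilde\zeta$ by $\zeta(W)$ costs $O(\epsilon^3+\epsilon^2D)$, which is $O(\epsilon^3+\epsilon D^2)$. Since $K=\frac12E_Fu^2+O(\epsilon^3)$, completing the square gives

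$$E_P\log T^1=K+\Gamma(\theta)+O(\epsilon^3+\epsilon D^2). \tag{10}$$

*The second test under $P$.* As $\chi$ is bounded and Lipschitz,

$$E_P[\chi\{W_\theta/b(X)\}\mid X]=\bar\chi(l(X))+O(\epsilon).$$

The bound on $\bar\chi'$ implies $\mathrm{Cov}_\nu(l,\bar\chi(l))\le-2c_\chi\mathrm{Var}_\nu(l)$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get

$$E_P\log T^2\ge c_\chi^2\mathrm{Var}_\nu(l)-C\epsilon D\ge\tfrac12c_\chi^2D^2-C\epsilon D. \tag{11}$$

Now $K+\Gamma(\theta)\le C\epsilon^2$. Hence there is $C_2$ such that (8) and (11) give (6) whenever $D>C_2\epsilon$. When $D\le C_2\epsilon$, (6) follows from (7) and (10). □

The next lemma converts such tests into a bound on the posterior. Averaging over the prior takes the place of the usual lower bound on the denominator.

**Lemma 4.** *Let $P$ be a law with $X\sim\nu$, let $\mathcal U\subset\Omega$ be Borel, and let $J,\delta>0$. Suppose that for all large $n$ there is a family $\mathcal T_n$ of at most $e^{\delta^2n}$ measurable functions with values in $[1/2,3/2]$, such that*

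$$\Pi\left(\omega\in\mathcal U:\ \max_{T\in\mathcal T_n}\{E_P\log T-\log E_\omega T\}<J\right)\le e^{-Jn}.$$

*Then $\Pi$-almost every $\omega'$ has the following property. Under every law $P'$ with $\|P'-P\|_1\le\delta$ and $\mathrm{KL}(P',F_{\omega'})<J-4\delta$, almost surely, the posterior is well defined and $\Pi_n(\mathcal U)\le e^{-\delta n}$ for all large $n$.*

*Proof.* Let $A_n$ be the event that

$$\sum_{i\le n}\log T(X_i,Y_i)\ge n(E_P\log T-2\delta)\quad\text{for all }T\in\mathcal T_n.$$

By Markov's inequality, $F_\omega^n(A_n)\le e^{-n(J-2\delta)}$ for all $\omega\in\mathcal U$ outside a set of prior probability at most $e^{-Jn}$. With $M_n=\int F^n_\omega\,d\Pi(\omega)$, Bayes' formula gives

$$\int_{A_n}\Pi_n(\mathcal U)\,dM_n=\int_{\mathcal U}F_\omega^n(A_n)\,d\Pi(\omega)\le2e^{-n(J-2\delta)}.$$

So the event $A_n'=A_n\cap\{\Pi_n(\mathcal U)>e^{-\delta n}\}$ has $M_n(A'_n)\le2e^{-n(J-3\delta)}$. By Tonelli's theorem, for $\Pi$-almost every $\omega'$,

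$$\sum_ne^{n(J-4\delta)}F^n_{\omega'}(A'_n)<\infty. \tag{12}$$

The denominator of the posterior is positive and finite $M_n$-almost surely. For $\Pi$-almost every $\omega'$ it is therefore positive and finite $F^n_{\omega'}$-almost surely, for all $n$.

Fix an $\omega'$ with both properties, and let $P'$ be as stated. The posterior is well defined under $P'$, since $P'\ll F_{\omega'}$. We have $|E_{P'}\log T-E_P\log T|\le\delta$. Hoeffding's inequality then gives

$$P'^{\,n}(A_n^c)\le\exp\{\delta^2n-2\delta^2n/(\log3)^2\},$$

which is summable. Hence $A_n$ eventually occurs.

Let $H_n$ be the event $\{dP'^{\,n}/dF^n_{\omega'}\le e^{n(J-4\delta)}\}$. By the strong law, $H_n$ also eventually occurs. By (12), $\sum_nP'^{\,n}(A'_n\cap H_n)<\infty$. The Borel-Cantelli lemma completes the proof. □

The preceding two lemmas combine as follows.

**Proposition 1.** *Let assumption 4 hold and let $\omega^*$ be a regular support point. Take the setting of lemma 3, with $\epsilon_0$ reduced if necessary. Suppose that $P(Y\le\mu_{\theta_0}(x)\mid X=x)=\tau$ for all $x$, where $\|\theta_0-\theta^*\|_*\le\epsilon$. Let $0<r\le\epsilon$ and $U=\{\theta:\|\theta-\theta_0\|_*\le r\}$. If*

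$$\min_{\theta\in U}\Gamma(\theta)>C_1\epsilon^3, \tag{13}$$

*then the conclusion of theorem 1 holds, with this $\theta_0$ and $r$, for every $\kappa>K$.*

*Proof.* Let $k$ be as in the definition of a regular support point. Reduce $\epsilon_0$ so that necessarily

$$\theta_0\in\Theta,\qquad|u|\le1/2,\qquad\sup|d_{\theta_0}|\le1/(4k),\qquad K+\epsilon^2<c_0.$$

Choose $0<\gamma<\epsilon^2$ with $2\gamma<\min_U\Gamma-C_1\epsilon^3$. Put $J=K+\gamma$ and $\delta=\gamma/5$.

In the location-scale case, let $\mathcal U=\{\omega:\theta\in U\}$. In the location case, let $\mathcal U=\{\omega:(\beta-\beta_0)^T\Sigma(\beta-\beta_0)\le r^2\}$. For $\omega$ in the latter set, $(\alpha',\beta)\in U$ for some $\alpha'$. We can change the intercept to $\alpha'$ and translate the error density without changing $F_\omega$. Since lemma 3 allows an arbitrary error density, in both cases each $\omega\in\mathcal U$ has a test $T=T^j_{\theta,b_s}$, with $\theta\in U$, for which

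$$E_P\log T-\log E_\omega T\ge K+2\gamma. \tag{14}$$

The functions $\zeta'$, $z\zeta'$, $\chi'$ and $z\chi'$ are bounded. Replacing $(\theta,b)$ by $(\theta',b')$ in either test therefore changes the left side of (14) by at most

$$C\left(|\theta-\theta'|+\int|b-b'|\,d\nu\right),$$

uniformly in $\omega$. Moreover, the truncations of $s/s^*$ and $s'/s^*$ to $[1/2,2]$ are within $C\,\mathrm{dist}_\nu(s,s')$ of each other in $L_1(\nu)$.

Combine a fine finite net of $U$ with the cover in assumption 4, taken at a sufficiently small radius. For large $n$ this gives at most $e^{\delta^2n}$ tests, one of which achieves the value $J$ in (14) whenever $\omega\in\mathcal U$ and $s\in\mathcal S_n$. As $J<c_0$, lemma 4 applies. Note that $J-4\delta>K$.

It remains to find an admissible law to which the conclusion of lemma 4 applies. Regard $u$ as a fixed function of $(x,y)$. For $\omega'=(\theta',s',g')\in\Omega_k$ and $M>0$, put

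$$\tilde p(y\mid x)=f_{\omega'}(y\mid x)\,(1+u)\,I_{(|y|\le M)}.$$

Let $m_-(x)$ and $m_+(x)$ be its masses below and above $\mu_{\theta_0}(x)$. Multiply $\tilde p$ by $\tau/m_-(x)$ below that point and by $(1-\tau)/m_+(x)$ above it. Together with $X\sim\nu$, this defines a law $P'$.

Let $\omega'\to\omega^*$ and $M\to\infty$. Translation and dilation act continuously on $L_1$, so

$$\sup_x\|f_{\omega'}(\cdot\mid x)-f_{\omega^*}(\cdot\mid x)\|_1\to0.$$

Hence $m_-\to\tau$ and $m_+\to1-\tau$ uniformly in $x$, and $\|P'-P\|_1\to0$. Because $\log(1+u)$ is bounded,

$$\mathrm{KL}(P',F_{\omega'})=E_{P'}\log(1+u)+o(1)\to K.$$

Eventually $|\mu_{\theta_0}-\mu_{\theta'}|\le s'/(2k)$, and the conditional density of $P'$ is at least $1/\{4ks'(x)\}$ within distance $s'(x)/(2k)$ of $\mu_{\theta_0}(x)$. Thus $P'$ is admissible with coefficient $\theta_0$.

Every neighborhood of $\omega^*$ meets $\Omega_k$ in a set of positive prior probability. We may therefore choose $\omega'$ in the support of $\Pi$ and outside the null set of lemma 4, and choose $M$, so that $\|P'-P\|_1\le\delta$ and $\mathrm{KL}(P',F_{\omega'})<\min(\kappa,J-4\delta)$. Then $P'$ is the required law. □

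Both theorems use the same construction. Take $\zeta_0\in\mathcal D$ with $\int\zeta_0g=0$, and $0<t\le\epsilon$. Put

$$m(x)=\int_{-\infty}^{ta(x)}\{1+\epsilon a(x)\zeta_0(z)\}g(z)\,dz,\qquad\varrho=\sup_x|m(x)-\tau|,$$

and define $u$ by

$$1+u(x,z)=\{1+\epsilon a(x)\zeta_0(z)\}\times\begin{cases}\tau/m(x),&z\le ta(x),\\(1-\tau)/\{1-m(x)\},&z>ta(x).\end{cases}$$

For small $\epsilon$ and $\varrho$, the function $(1+u)g$ is a conditional density for $W$, and

$$\sup|u-\epsilon a\zeta_0|\le C\varrho. \tag{15}$$

Under the resulting law $P$, the conditional $\tau^{th}$ quantile of $Y$ is $\mu_{\theta_0}$, where $\theta_0=\theta^*+tv$. By the Cauchy-Schwarz inequality,

$$\int a\,d_\theta\,d\nu\ge t-r\quad\text{whenever }\|\theta-\theta_0\|_*\le r. \tag{16}$$

**Proof of theorem 1.** Let $\zeta_0=\zeta$ be given by lemma 1(c). Put $C_0=1+\sup|a|\sup|\zeta|$, and let $C_1$ be the constant of lemma 3. Take $t=2(C_1+1)\epsilon^2$ and $r=t/2$.

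Since $L_-\zeta=0$,

$$m(x)-\tau=\int_0^{ta(x)}\{1+\epsilon a(x)\zeta(z)\}g(z)\,dz.$$

As $g^4$ is integrable near zero, Hölder's inequality gives $\varrho=o(t^{3/4})=o(\epsilon^{3/2})$ as $\epsilon\to0$. By (15), $|u|\le C_0\epsilon$ for small $\epsilon$. By (15) and (16),

$$\min_U\Gamma\ge\epsilon t/2-o(\epsilon^3)=\{C_1+1-o(1)\}\epsilon^3.$$

For small $\epsilon$, therefore, (13) holds and $K=O(\epsilon^2)$ is less than $\kappa$. Proposition 1 gives the result. □

**Proof of theorem 2.** (a) Lemma 2 gives $B(g)>0$. Choose $B''$ strictly between $B'$ and $B(g)$, and let $\eta=1-B'/B''$. Take $\zeta_0$ from lemma 2, and put

$$t=\epsilon=B''\sqrt{2\kappa},\qquad r=(1-\eta)\epsilon=B'\sqrt{2\kappa}.$$

By the continuity of $g$ at zero, uniformly in $x$,

$$m(x)-\tau=\epsilon a(x)\{g(0)+L_-\zeta_0\}+o(\epsilon)=o(\epsilon).$$

So $u=\epsilon a\zeta_0+o(\epsilon)$ uniformly. It follows that $K=\frac12\epsilon^2\|\zeta_0\|_g^2+o(\epsilon^2)$, which is less than $\kappa$ when $\kappa$ is small.

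Let $\zeta_1$ be given by lemma 1(b), and use $\zeta=\zeta_0+c\zeta_1$ in the test. Here $c>0$ is fixed with $c\|\zeta_1\|_g^2\le\eta$. Then $L_1\zeta=-c$ and $L_2\zeta=0$. By (16),

$$\min_U\Gamma\ge\left\{c\eta-\tfrac12c^2\|\zeta_1\|_g^2-o(1)\right\}\epsilon^2\ge\{c\eta/2-o(1)\}\epsilon^2.$$

Thus (13) holds for small $\kappa$, and proposition 1 applies.

(b) After a translation of $\theta$ we may assume that $\mathrm{KL}(P,F)\le\kappa$, where $Y\sim g$ is independent of $X$ under $F$. For bounded $\varphi$,

$$|E_P\varphi-E_F\varphi|\le\sqrt{2\kappa\,\mathrm{Var}_F\varphi}+\kappa\|\varphi\|_\infty. \tag{17}$$

This follows by optimizing over $0<\lambda<1/\|\varphi\|_\infty$ in the entropy and Bernstein inequalities

$$\lambda(E_P\varphi-E_F\varphi)\le\kappa+\log E_Fe^{\lambda(\varphi-E_F\varphi)}\le\kappa+\frac{\lambda^2\mathrm{Var}_F\varphi}{2(1-\lambda\|\varphi\|_\infty)},$$

applied to $\pm\varphi$. All error terms below are uniform in $P$.

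Let $\tilde X=(1,X^T)^T$, $\Sigma_0=E\tilde X\tilde X^T$ and $I=\int\ell^2g=\int\ell'g$. As $\theta\to0$,

$$\begin{aligned}-E_F\{\tilde X\psi(Y-\mu_\theta(X))\}&=g(0)\Sigma_0\theta+o(|\theta|),\\ -E_F\{\tilde X\ell(Y-\mu_\theta(X))\}&=I\,\Sigma_0\theta+o(|\theta|).\end{aligned} \tag{18}$$

Both left sides are gradients of convex functions, so their inner products with $\theta$ are at least $c|\theta|\min(|\theta|,1)$ for some $c>0$. By (17), replacing $F$ by $P$ changes them by $O(\sqrt\kappa)$, uniformly in $\theta$.

Under $P$ the first expression vanishes at $\theta_0$, so $\theta_0=O(\sqrt\kappa)$. The second becomes the gradient of the finite, strictly convex function

$$Q(\theta)=E_P\log\frac{g(Y)}{g(Y-\mu_\theta(X))}.$$

Hence $Q$ has a unique minimizer $\theta_P$, and $\theta_P=O(\sqrt\kappa)$.

For a vector $h$ with $\|h\|_*=1$, consider

$$\varphi=\mu_h(X)\left\{\frac{\psi(Y-\mu_{\theta_0}(X))}{g(0)}-\frac{\ell(Y-\mu_{\theta_P}(X))}{I}\right\}.$$

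Then $E_P\varphi=0$, while (18) gives $E_F\varphi=h^T\Sigma_0(\theta_P-\theta_0)+o(\sqrt\kappa)$. Also

$$\mathrm{Var}_F\varphi=\|\psi/g(0)-\ell/I\|_g^2+o(1)=B(g)^2+o(1).$$

Applying (17) and maximizing over $h$ gives $\|\theta_P-\theta_0\|_*\le\{B(g)+o(1)\}\sqrt{2\kappa}$.

Finally, the posterior concentrates at $\theta_P$. The sample versions $Q_n$ of $Q$ are convex and converge almost surely to $Q$, uniformly on compact sets. Given a neighborhood of $\theta_P$, there is therefore $\delta>0$ such that eventually $Q_n\ge Q(\theta_P)+2\delta$ outside it, and $Q_n\le Q(\theta_P)+\delta$ on a fixed smaller neighborhood. The latter has positive prior probability, so the posterior probability outside the former is $O(e^{-n\delta})$. □

## 5 Posterior Consistency in the Exceptional Families

In the parametrization of theorem 3(b), the working density is

$$f_\omega(y\mid x)=\frac{\tau(1-\tau)}{w(x)+\xi y}\exp\left\{-\rho_\tau\!\left(\int_{\mu_\theta(x)}^y\frac{dt}{w(x)+\xi t}\right)\right\}I_{(w(x)+\xi y>0)}.$$

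For fixed $(w,\xi)$ its support does not depend on $\theta$, and it has the tick-exponential form of Komunjer (2005). We can therefore prove consistency conditionally on $(w,\xi)$. The posterior of these parameters need not converge.

**Proof of theorem 3.** We begin with (b). The denominator of the posterior is positive because $\xi$ can be arbitrarily small. It is finite almost surely because the $Y_i$ have densities. For any $(w,\xi)$ with positive likelihood, the likelihood ratio of $\theta$ to $\theta_0$ is $\exp(-nS_n)$, where

$$S_n(\theta,w,\xi)=\frac1n\sum_{i=1}^n\int_0^{\mu_{\theta-\theta_0}(X_i)}\frac{I_{(Z_i\le t)}-\tau}{w(X_i)+\xi\{\mu_{\theta_0}(X_i)+t\}}\,dt.$$

The denominators in this expression lie between two positive constants. The summands are thus uniformly bounded and uniformly Lipschitz on the compact set $\overline\Theta\times\mathcal K$. By the strong law and a finite net, $\sup|S_n-ES_n|\to0$ almost surely. Assumptions 1 and 2 and the boundedness of $\Theta$ give, for large $n$,

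$$ES_n\ge\frac cn\sum_{i=1}^n\min\{|\mu_{\theta-\theta_0}(X_i)|,\Delta_0\}^2\ge c'|\theta-\theta_0|^2.$$

Also $|S_n|\le C|\theta-\theta_0|$. Given $\Delta>0$, we can therefore find $\delta,r>0$ such that almost surely, for large $n$ and all $(w,\xi)\in\mathcal K$,

$$S_n\ge2\delta\ \text{ if }|\theta-\theta_0|\ge\Delta,\qquad S_n\le\delta\ \text{ if }|\theta-\theta_0|\le r. \tag{19}$$

Let $\pi_r=\Pi(|\theta-\theta_0|\le r)>0$. By prior independence, the posterior probability of $\{|\theta-\theta_0|\ge\Delta\}$ given $(w,\xi)$ is at most $e^{-n\delta}/\pi_r$. Integrating over $(w,\xi)$ proves (b).

For (a), apply the same argument with $w\equiv1$ and $\xi=0$, on a ball about $\theta_0$. Now $S_n$ is convex in $\theta$ and vanishes at $\theta_0$, so (19) extends to all of $\mathbb R^{1+p}$. Hence, for any $\bar\sigma$ and large $n$,

$$\Pi_n(|\theta-\theta_0|\ge\Delta)\le e^{-n\delta/\bar\sigma}/\pi_r+\Pi_n(\sigma>\bar\sigma).$$

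Choose an interval $[\sigma_1,\sigma_2]\subset(0,\infty)$ of positive prior probability. By assumption 3 and Kolmogorov's strong law, there is a constant $C$ such that eventually $\sum_{i\le n}\rho_\tau(Y_i-\mu_\theta(X_i))\le Cn$ for all $|\theta-\theta_0|\le r$.

Omit the common factor $\{\tau(1-\tau)\}^n$ from the likelihood. It is then at least $(\sigma_2e^{C/\sigma_1})^{-n}$ for these $\theta$ and $\sigma\in[\sigma_1,\sigma_2]$, and at most $\bar\sigma^{-n}$ for $\sigma>\bar\sigma$. With $\bar\sigma=2\sigma_2e^{C/\sigma_1}$ we obtain $\Pi_n(\sigma>\bar\sigma)=O(2^{-n})$. □

**Proof of corollary 1.** If the probability in (a) is positive, there is a regular support point with $g^*\notin\mathcal E$. Choose $\nu$ with finite support and nonsingular covariance, so that assumption 4 holds. Theorem 1 then contradicts universal consistency. Part (b) follows from (a) and theorem 3(a).

In (c), necessity follows from (a). For sufficiency, fix $g_{\sigma,\xi_0}$. Apply theorem 3(b) with $w$ a large constant and with $\xi$ uniform on $\{0,\xi_0\}$. The pairs $(s,g_{1,\xi_0})$ and $(s/\sigma,g_{\sigma,\xi_0})$ define the same working density, so this prior can be written as one that charges $g_{\sigma,\xi_0}$. □

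## 6 Conclusion

Among location models with regular error densities, the consistency theorem of SRG extends to no density other than the ALD, whatever proper prior is used. A covariate-dependent scale makes room for one shape parameter and no more. For other densities that are continuous at the quantile, theorem 2 bounds the worst bias from below by a multiple of the square root of the divergence from the working model. Under finite information, that multiple is determined by the variance the density would have saved.

These conclusions rely on the freedom, allowed by SRG, for the error distribution to change with the covariates. They do not cover improper priors, or working models in which the shape of the error density also depends on the covariates. Our consistency result for the family (3) uses bounded parameter sets, and we have not determined how far that restriction can be relaxed.
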